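# A sharp worst-case limit on the number of evaluation points in shape constrained kernel-weighted least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shape Constrained Kernel-weighted Least Squares (SCKLS) estimates a concave increasing function of $d$ inputs by imposing shape constraints on local linear fits at $m$ evaluation points. With $n$ observations and a bandwidth of order $n^{-1/(4+d)}$, it is known to be uniformly consistent up to the boundary if $m=o(n^{2/(4+d)}/\log n)$. We show that only the logarithm can be removed. For $d\ge 2$, uniform consistency is guaranteed for all evaluation points with a smooth positive limiting density if and only if $m=O(n^{2/(4+d)})$. Above this order we construct clustered evaluation points in a cube for which the estimate of an affine function diverges at a corner. Above $n^{4/(4+d)}$, an exponent that is also sharp, it can diverge at an evaluation point. If $m$ exceeds these orders by a power of $\log n$, every smooth, strictly concave, increasing function admits the same failures with probability bounded away from zero. We also give a remedy for Lipschitz input densities and sub-Gaussian errors. On a sufficiently fine grid of any polynomial size, kept one bandwidth away from the boundary, SCKLS attains the minimax uniform rate over the whole support, up to logarithms.

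## 1 Introduction

Concavity and monotonicity let one estimate a production function without choosing a functional form, but they give little protection at the edge of the data. Convex Nonparametric Least Squares (CNLS; Kuosmanen, 2008) is consistent in the interior of the support (Seijo and Sen, 2011; Lim and Glynn, 2012). It is inconsistent at the boundary, as shown by Ghosal and Sen (2017) for one input and by Liao et al. (2024) for several.

One response is to restrict the slopes, through a bound (Mazumder et al., 2019) or a penalty (Lim, 2025). Liao et al. (2024) prove that a correctly specified bound restores uniform consistency on the whole of a cube. The recent sharp risk bounds for convex least squares of Kur et al. (2024) and Wang (2026) concern mean squared error and do not cover kernel-weighted fits.

Yagi, Chen, Johnson and Kuosmanen (2020), henceforth YCJK, proposed a different response. Their SCKLS estimator needs no bound on the slopes. Their Theorem 3 states that it is uniformly consistent on the whole support provided that
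$$m=o\big(n^{2/(4+d)}/\log n\big). \tag{1}$$
This is a severe restriction. A grid whose spacing matches the bandwidth has about $n^{d/(4+d)}$ points, and so violates (1) whenever $d\ge2$. The condition also looks like a by-product of the proof, which bounds the largest of $m$ squared errors by their sum. We know of no later work that weakens it or shows that it is needed.

In this paper we show that (1) is sharp apart from the logarithm. The reason is a feedback between the kernel and the constraints. Near the boundary the kernel window is one-sided, so a plane that is forced below the data tilts steeply towards the interior. A neighboring evaluation point can turn this tilt into a slope along the boundary. Concavity then forces the planes further along the boundary to lie lower still. We construct evaluation points that repeat this step, so that the shape constraints turn a consistent local linear estimate into a divergent one. The closest phenomenon we know is Oswald's (2008) example, in which the $L_2$ projection onto linear splines in two or more dimensions has arbitrarily large uniform norm. That example is linear and relies on degenerate triangulations.

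The mechanism suggests discarding evaluation points whose kernel windows leave the support. For evenly spread points, and under somewhat stronger distributional assumptions, we prove that this permits any polynomial $m$. On fine grids it yields a nearly optimal uniform rate on the whole support, including the discarded strip. Such rates can also be reached by correcting a preliminary estimate with an operator that does not increase uniform distance (Chen et al., 2021). Our examples show that SCKLS is not such an operator, so it needs a different argument.

Section 2 recalls the estimator. Section 3 gives the thresholds and Section 4 the remedy. Section 5 concludes, and Appendix A contains the proofs.

## 2 Model Framework and Methodology

### 2.1 Model

We observe independent and identically distributed pairs $(X_j,y_j)$ with
$$y_j=g_0(X_j)+\epsilon_j,\qquad j=1,\dots,n.$$
The inputs have support $S\subset\mathbb R^d$, and $g_0$ is concave and increasing. Here "increasing" means non-decreasing in every coordinate. Inequalities between vectors are coordinatewise, $|\cdot|$ is the Euclidean norm, and $e_1,\dots,e_d$ are the coordinate vectors.

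### 2.2 The SCKLS estimator

Fix a kernel $K$, a bandwidth $h$ and evaluation points $x_1,\dots,x_m\in S$. Let $(\hat a_i,\hat b_i)_{i\le m}$ solve
$$
\begin{aligned}
&\min_{a,b}\ \sum_{i=1}^m\sum_{j=1}^n\{y_j-a_i-b_i\cdot(X_j-x_i)\}^2K\Big(\frac{X_j-x_i}{h}\Big)\\
&\text{subject to}\quad a_l\le a_i+b_i\cdot(x_l-x_i),\quad b_i\ge0,\qquad i,l=1,\dots,m .
\end{aligned}\tag{2}
$$
The estimator is $\hat g_n(x)=\min_i\{\hat a_i+\hat b_i\cdot(x-x_i)\}$, so that $\hat g_n(x_i)=\hat a_i$. Throughout, the evaluation points may depend on $n$ but are not random.

## 3 Theoretical Limits of SCKLS

We work under the following conditions.

**Assumption 1.**

(i) $S$ is compact and convex with non-empty interior. The inputs have a density $f$ that is continuous and positive on $S$.

(ii) $g_0$ is concave, increasing and twice continuously differentiable on an open convex set containing $S$.

(iii) Given $X_j$, the error $\epsilon_j$ has mean zero, variance bounded away from zero and bounded fourth moment.

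(iv) $K(x)=\prod_{k=1}^d\phi(x_k)$, where $\phi$ is an even Lipschitz density that is positive on $(-1,1)$ and zero elsewhere.

(v) $h\asymp n^{-1/(4+d)}$.

**Assumption 2.** $m\to\infty$, and the empirical distribution of the evaluation points converges weakly to a distribution with a continuously differentiable positive density on $S$.

Assumption 1 is a slightly more specific form of YCJK's Assumption 1, and it admits the product Epanechnikov kernel. They write $h=O(n^{-1/(4+d)})$, but their rates use the exact order in (v). Assumption 2 is their Assumption 2(i).

The first result records what their argument gives once the logarithm is removed.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold.*

1. *If $m=O(n^{2/(4+d)})$, then $\sup_{x\in S}|\hat g_n(x)-g_0(x)|\to0$ in probability.*
2. *If $m=o(n^{4/(4+d)})$, then $\max_{i\le m}|\hat g_n(x_i)-g_0(x_i)|\to0$ in probability.*

Our main result is that neither order can be raised. Below, $s=2$ corresponds to the first part of Theorem 1 and $s=4$ to the second.

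**Theorem 2.** *Suppose that Assumption 1 holds with $d\ge2$, $S=[0,1]^d$ and $g_0$ affine. Let $s\in\{2,4\}$ and $m/n^{s/(4+d)}\to\infty$. Then there are evaluation points satisfying Assumption 2, with uniform limiting distribution, such that*
$$\hat g_n(0)\to-\infty\quad\text{in probability}.$$
*When $s=4$, the origin is one of the evaluation points.*

The construction also works along any subsequence of sample sizes. This gives an exact criterion.

**Corollary 1.** *Let $d\ge2$ and $m\to\infty$. SCKLS is uniformly consistent on $S$, in probability, for all models and evaluation points satisfying Assumptions 1 and 2 if and only if $m=O(n^{2/(4+d)})$.*

An affine function makes every concavity constraint tight, so one might hope that curvature prevents the failure. It does not, and any given sequence of evaluation points can be spoiled by changing a vanishing fraction of them.

**Theorem 3.** *Suppose that Assumption 1 holds with $d\ge2$, $S=[0,1]^d$ and $g_0$ strictly concave. There are constants $c,p>0$ with the following property. Let $s\in\{2,4\}$ and $m\ge n^{s/(4+d)}(\log n)^c$, and take any evaluation points satisfying Assumption 2. Then $o(m)$ of them can be moved so that*
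$$\liminf_{n\to\infty}P\big\{\hat g_n(0)\le g_0(0)-\sqrt{\log n}\big\}\ge p .$$
*The new points satisfy Assumption 2 with the same limit. When $s=4$, they include the origin.*

We add three remarks.

First, a translation and a change of scale carry these results to any cube. Theorem 3 therefore covers the Cobb–Douglas function $\prod_kx_k^{0.8/d}$ on $[1,10]^d$ from YCJK's first experiment, with any kernel allowed by Assumption 1.

Second, the unconstrained local linear estimate at the origin has error $O_p(n^{-2/(4+d)})$ in all these models. The divergence is caused by imposing constraints that are true.

Third, the constructions use repeated evaluation points. These can be replaced by distinct points in tight clusters; see Appendix A.3.5.

## 4 Trimming the Evaluation Points

We now return to a general support $S$ and any $d\ge1$. Write $\lambda=\log(mn)$.

**Assumption 3.**

(i) $f$ is Lipschitz on $S$. Given the inputs, the errors are sub-Gaussian with a fixed parameter.

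(ii) There are $\delta=\delta_n\ge h$ with $\delta\lambda^2\to0$, and a constant $\kappa$, such that every closed ball of radius $\delta$ centered in $S$ contains an evaluation point, and the numbers of points in any two such balls differ by at most a factor $\kappa$.

(iii) $x_i+[-h,h]^d\subset S$ for every $i$.

Part (ii) asks for even coverage at scale $\delta$ and allows arbitrary clustering at smaller scales. Part (iii) is the trimming. It discards evaluation points, not observations.

**Theorem 4.** *Suppose that Assumptions 1 and 3 hold. Then*
$$\sup_{x\in S}|\hat g_n(x)-g_0(x)|=O_p(\delta^2\lambda^4),\qquad \max_{i\le m}|\hat b_i-\nabla g_0(x_i)|=O_p(\delta\lambda^3).$$

For example, take a uniform grid with spacing $O(h)$ and polynomially many points, and keep the points that satisfy (iii). The part of $S$ within $\delta$ of any of its points contains a ball of radius proportional to $\delta$. Hence (ii) holds when $\delta$ is a large multiple of $h$, and
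$$\sup_{x\in S}|\hat g_n(x)-g_0(x)|=O_p\big(n^{-2/(4+d)}\log^4n\big).$$
Up to logarithms, this is the minimax uniform rate for functions with bounded second derivatives (Stone, 1982). Stone's lower bound persists under the shape constraints, because small $C^2$ perturbations of a strongly concave function with positive partial derivatives remain concave and increasing.

The trimming cannot be omitted from Theorem 4.

**Proposition 1.** *In the setting of Theorem 2, let $f$ be Lipschitz and $m=n$. There are evaluation points satisfying Assumption 3(ii) for which $\hat g_n(0)\to-\infty$ in probability.*

## 5 Conclusion

With two or more inputs, the growth condition in YCJK's boundary consistency theorem can be improved by one logarithm and no further. Larger $m$ requires information about where the evaluation points lie. Under Assumption 3(i), it is enough to spread them evenly and keep them one bandwidth inside the support.

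The evaluation points in our lower bounds are chosen adversarially, and the probability $p$ in Theorem 3 may be very small. We do not claim that an ordinary untrimmed uniform grid fails; its behavior for large $m$ is not settled here. We also leave open the case $d=1$ of Corollary 1, the borderline $m\asymp n^{4/(4+d)}$ in the second part of Theorem 1, and the best logarithmic factors in Theorems 3 and 4.

## Appendix A Technical proofs

### A.1 Summary of the proof strategy

1. Following YCJK, we view SCKLS as a projection of the local linear planes. We obtain competitors by choosing a family of planes and giving each evaluation point the lowest one.
2. (Lemma 2.) We study two nearby points at the boundary. If other planes force them to depth $A$ below the truth, one of them acquires a slope of order $A/h$ along the boundary.
3. (Lemma 3.) A second pair at distance $Dh$ is then forced to a depth of order $AD$. If it carries a small multiple of $D^{-2}$ times the weight of the first pair, it cannot push back. Multiplying the error by $D$ thus costs a factor of order $D^2$ in the number of points, which matches the upper bound.
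4. (Theorems 2 and 3.) Ordinary sampling error starts the process. Two pairs suffice for an affine function, and $O(\log\log n)$ pairs overcome curvature.
5. (Theorem 4.) Inside the support, the objective nearly decouples values from slopes. We bound each by truncating at a variable level.

The last step adapts the level-set method of Stampacchia (1965). Modifying a constrained minimizer by planes is familiar from the calculus of variations under convexity constraints; see Carlier and Lachand-Robert (2001).

Throughout, $n$ is large, and $C$ denotes a constant that does not depend on $n$ or $m$ and may change from line to line.

### A.2 SCKLS in bandwidth units

Divide inputs by $h$ and outputs by $h^2$. Put
$$\Omega=S/h,\quad Z_j=X_j/h,\quad z_i=x_i/h,\quad G(z)=h^{-2}g_0(hz),\quad \hat G(z)=h^{-2}\hat g_n(hz).$$
The Hessian of $G$ has norm at most a constant $M\ge1$ on $\Omega$. The tangent plane $T_z$ of $G$ at $z$ therefore satisfies
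$$0\le T_z(z')-G(z')\le M|z-z'|^2/2,\qquad z,z'\in\Omega. \tag{A.1}$$

A *plane* is an affine function $\ell$, and we write $[\ell]_z=(\ell(z),\nabla\ell)$. Define
$$\|\ell\|_z^2=\frac1{nh^d}\sum_{j=1}^nK(Z_j-z)\ell(Z_j)^2,\qquad V_z(\ell)=\int_\Omega K(z'-z)\ell(z')^2\,dz'.$$
Let $\langle\cdot,\cdot\rangle_z$ be the inner product of $\|\cdot\|_z$. Let $\tilde\ell_z$ be the unconstrained local linear plane at $z$, and let $\xi_z=\tilde\ell_z-T_z$ be its error.

**Lemma 1.** *Under Assumption 1 there are numbers $\omega_n\to0$, with $\omega_n\ge h$, and events $\mathcal D_n$ determined by the inputs, with $P(\mathcal D_n)\to1$, on which the following hold uniformly in $z\in\Omega$.*

*(a) For every non-zero plane,*
$$C^{-1}|[\ell]_z|\le\|\ell\|_z\le C|[\ell]_z|,\qquad \Big|\frac{\|\ell\|_z^2}{f(hz)V_z(\ell)}-1\Big|\le\omega_n .$$
*If $f$ is Lipschitz, one can take $\omega_n=O(h)$.*

*(b) $\mathbb E(\|\xi_z\|_z^2\mid X_1,\dots,X_n)\le C$.*

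*(c) For each fixed $\vartheta\in\mathbb R^{d+1}$, the conditional probability that $|[\xi_z]_z-\vartheta|\le1$ is bounded away from zero for large $n$.*

*(d) If the errors are sub-Gaussian, then $\max_i\|\xi_{z_i}\|_{z_i}^2\le C\lambda$ with conditional probability tending to one.*

*Proof.* Let $U(z)=(1,z^\top)^\top$. The matrix of $\|\cdot\|_z^2$ in the coordinates $[\ell]_z$ is
$$\Sigma_z=(nh^d)^{-1}\sum_jK(Z_j-z)U(Z_j-z)U(Z_j-z)^\top .$$
Its summands are bounded and Lipschitz in $z$. Bernstein's inequality on a net of polynomial size shows that, with probability tending to one, $\Sigma_z$ is uniformly within $C\{\log n/(nh^d)\}^{1/2}=o(h)$ of its mean. The same holds with $K^2$ in place of $K$. Let $\mathcal D_n$ be the event that both bounds hold.

The mean of $\|\ell\|_z^2$ is $\int_\Omega K(z'-z)\ell(z')^2f(hz')\,dz'$. By convexity, the part of $\Omega$ within $1/2$ of $z$ contains a ball of fixed radius. Both mean matrices are therefore uniformly positive definite, and (a) follows from the uniform continuity of $f$.

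Next,
$$[\xi_z]_z=\Sigma_z^{-1}\frac1{nh^d}\sum_jK(Z_j-z)U(Z_j-z)\{G(Z_j)-T_z(Z_j)+h^{-2}\epsilon_j\}.$$
Condition on inputs in $\mathcal D_n$, and recall that $nh^d\asymp h^{-4}$. The mean of this vector is bounded, by (A.1). Its covariance matrix has eigenvalues in $[1/C,C]$, and the fourth moments of its centered summands add up to $O(h^4)$. This gives (b).

By Lyapunov's theorem, along any sequence of points and inputs every subsequential limit is a normal law whose mean and covariance obey the same bounds. This gives (c). In (d) the vector is sub-Gaussian with a bounded parameter, and a union bound applies. ∎

We work on $\mathcal D_n$ from now on. Given the inputs, errors $\xi_z$ with disjoint kernel windows are independent. By (A.1),
$$\|T_z-T_{z'}\|_z\le C(1+|z-z'|)^2. \tag{A.2}$$

Completing the square in (2) shows that the fitted planes $\ell_1,\dots,\ell_m$ uniquely minimize
$$\sum_i\|\ell_i-\tilde\ell_{z_i}\|_{z_i}^2\quad\text{subject to}\quad \ell_i(z_i)\le\ell_l(z_i),\ \ \nabla\ell_i\ge0\quad\text{for all } i,l. \tag{A.3}$$
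By uniqueness, coincident evaluation points receive the same plane. We call a location $z$ that carries $w_z\ge1$ evaluation points a *site of weight* $w_z$, and write $\ell_z$ for its plane. The form of the constraints gives the following rule.

> **Comparison rule.** Take any finite family of planes with non-negative slopes, and give each site a member of the family that is lowest at that site. The result is feasible in (A.3).

In particular, the tangent planes $T_{z_i}$ are feasible. By the triangle inequality and Lemma 1(b),
$$\sum_i\|\ell_i-T_{z_i}\|_{z_i}^2\le4\sum_i\|\xi_{z_i}\|_{z_i}^2=O_p(m). \tag{A.4}$$

### A.3 Proof of Theorems in Section 3

#### A.3.1 Proof of Theorem 1

In the original units, (A.4) gives
$$\max_i|\hat a_i-g_0(x_i)|=O_p(\sqrt m\,h^2),\qquad\max_i|\hat b_i-\nabla g_0(x_i)|=O_p(\sqrt m\,h).$$
The first bound proves the second claim. If $m=O(h^{-2})$, the second bound shows that $\hat g_n$ has Lipschitz constant $O_p(1)$. Assumption 2 implies $\sup_{x\in S}\min_i|x-x_i|\to0$, and the first claim follows. ∎

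#### A.3.2 Two lemmas on the growth of errors

Let $d\ge2$ and $\Omega=[0,1/h]^d$. A *station* is a pair of sites
$$u=te_1,\qquad v=u+(e_2-e_1)/2,\qquad 2\le t\le1/(2h).$$
For $z\in\{u,v\}$, the measure defining $V_z$ is a product measure. With $(a,b)=[\ell]_z$, this gives
$$V_z(\ell)=\nu\Big\{\Big(a+\sum_k\mu_kb_k\Big)^2+\sum_k\sigma_k^2b_k^2\Big\}.$$
Here $\nu>0$ is the total mass, and $\mu_k$ and $\sigma_k^2>0$ are the mean and variance of the $k$th coordinate of $z'-z$ under the normalized measure. These constants depend only on $\phi$, on $d$, and on whether $z$ is $u$ or $v$. The window is symmetric in the first coordinate and is cut from below in the others. Hence $\mu_1=0$, and $0<\mu_k<1$ for $k\ge2$.

At $u$, minimize over $b$. The minimizing $b_k$ is a positive multiple of $-a\mu_k$. So there are $\gamma_u>0$ and $b^u\ge0$, with $b^u_1=0$, such that
$$V_u(\ell)\ge\gamma_u\ell(u)^2,\quad\text{with equality if }[\ell]_u=(-1,b^u). \tag{A.5}$$

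At $v$, minimize over $b_3,\dots,b_d$ only. The result is
$$\gamma_v(a+\mu_2b_2)^2+\nu(\sigma_1^2b_1^2+\sigma_2^2b_2^2)$$
for some $\gamma_v>0$, and the minimizers are non-negative when $a+\mu_2b_2\le0$. For $a=-1$ and small $b_1=b_2>0$, this value is below $\gamma_v$. So there are $\gamma_v'<\gamma_v$ and $b^v\ge0$, with $b^v_1=b^v_2$, such that
$$V_v(\ell)\ge\gamma_v(a+\mu_2b_2)^2\ \text{ for all }\ell,\qquad V_v(\ell)=\gamma_v'\ \text{ if }[\ell]_v=(-1,b^v). \tag{A.6}$$
Fix an integer $q\ge2\gamma_v/\gamma_u$.

**Lemma 2.** *There are constants $\eta\in(0,1)$ and $C_0\ge1$ such that the following holds on $\mathcal D_n$ for large $n$. Let $(u,v)$ be a station with weights $qw$ and $w$. Divide the other sites into a non-empty set of earlier sites, all satisfying $z\ge u$, and a set of later sites. Put*
$$T=T_u,\qquad A=G(u)-\min_{z\ \mathrm{earlier}}\ell_z(u).$$
*Suppose that $A>0$ and that:*

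*(i) $\|\tilde\ell_z-T\|_z\le\eta A$ for $z=u,v$;*

*(ii) at $u$, at $v$ and at each later site, the minimum of the earlier planes is attained by a plane with $|\nabla\ell-\nabla T|\le\eta A$;*

*(iii) $\sum_{z\ \mathrm{later}}w_z\{A^2(1+|z-u|)^2+\|\tilde\ell_z-T\|_z^2\}\le\eta wA^2$.*

*Then*
$$|[\ell_u-T]_u|+|[\ell_v-T]_u|\le C_0A,\qquad \partial_1(\ell_v-T)\ge\eta A .$$

*Proof.* In this proof $C$ does not depend on $\eta$. Let $\ell^*$ be the plane given by (ii) at $u$, and set
$$\ell_u'(z)=\ell^*(z)+A\,b^u\cdot(z-u),\qquad \ell_v'(z)=\ell^*(z)+A(b^v+4\eta e_1)\cdot(z-u).$$
Apply the comparison rule to these two planes together with the earlier planes.

- Both new planes are at least $\ell^*$ on $\{z\ge u\}$, so the earlier sites keep their planes.
- Both equal $\ell^*$ at $u$, so $u$ can take $\ell_u'$.
- At $v$ we have $\ell_v'(v)=\ell^*(v)-2\eta A$ and $\ell_u'(v)\ge\ell^*(v)$. The lowest earlier plane at $v$ given by (ii) is at least $\ell^*$ at $u$, and its slope is within $2\eta A$ of $\nabla\ell^*$. As $|v-u|<1$, the site $v$ can take $\ell_v'$.
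- A later site $z$ can take a plane $\ell$ with $|\nabla\ell-\nabla T|\le CA$, $\ell(u)\ge T(u)-A$ and $\ell(z)\le\ell^*(z)$. Thus $\|\ell-T\|_z\le CA(1+|z-u|)$. By (iii), the later sites contribute at most $C\eta wA^2$ to the new objective.

Optimality of the fit now gives
$$q\|\ell_u-\tilde\ell_u\|_u^2+\|\ell_v-\tilde\ell_v\|_v^2\le q\|\ell_u'-\tilde\ell_u\|_u^2+\|\ell_v'-\tilde\ell_v\|_v^2+C\eta A^2 .$$
For $z=u,v$, the vector $[\ell_z'-T]_z/A$ is within $C\eta$ of $(-1,b^z)$. With (i), this proves the first claim.

Put $\bar\ell_z=(\ell_z-T)/A$. For large $n$, both $\omega_n$ and $|f(hu)-f(hv)|$ are below $\eta$. Lemma 1(a), (A.5) and (A.6) then give
$$qV_u(\bar\ell_u)+V_v(\bar\ell_v)\le q\gamma_u+\gamma_v'+C\eta. \tag{A.7}$$

Write $\bar\ell_u(u)=-1-\varepsilon$ and $(a,b)=[\bar\ell_v]_v$. The fitted planes satisfy $\ell_u(u)\le\ell^*(u)$, $\ell_v(v)\le\ell^*(v)$ and $\ell_u(u)\le\ell_v(u)$. These constraints imply
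$$\varepsilon\ge0,\qquad a\le-1+\eta,\qquad a-(b_2-b_1)/2\ge-1-\varepsilon .$$
Suppose that $b_1<\eta$. Then $b_2\le2\varepsilon+3\eta$, so $a+\mu_2b_2\le-1+2\varepsilon+4\eta$. Using $x^2\ge-2x-1$, we find that the left side of (A.7) is at least
$$q\gamma_u(1+2\varepsilon)+\gamma_v(1-4\varepsilon-8\eta)\ge q\gamma_u+\gamma_v-8\gamma_v\eta .$$
Since $\gamma_v'<\gamma_v$, this contradicts (A.7) when $\eta$ is small enough. ∎

We now place stations in a row. Let $R,\Lambda\ge2$ be constants, and let $\alpha_1,\dots,\alpha_N$ satisfy
$$\alpha_1\ge R,\qquad R\alpha_k\le\alpha_{k+1}\le\alpha_k^{3/2},\qquad\alpha_N\ge1/h. \tag{A.8}$$
A *cascade* of type $s\in\{2,4\}$ consists of stations $(u_k,v_k)$, $k=1,\dots,N$, with $u_k=t_ke_1$, $t_N\ge R$ and weights $qw_k$ and $w_k$, where
$$D_k:=t_k-t_{k+1}=\frac{2\alpha_{k+1}}{\eta\alpha_k},\qquad w_k=\Big\lceil\frac{\Lambda^{N-k}W}{\alpha_k^2}\Big\rceil,\qquad W=\Lambda\alpha_N^2h^{2-s}.$$
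If $s=4$, the cascade also contains the origin, with weight one. All other sites are called *upstream*.

**Lemma 3.** *For sufficiently large constants $R$ and $\Lambda$, the following holds on $\mathcal D_n$ for large $n$. Suppose that:*

*(i) $\|\xi_z\|_z\le\alpha_k^{1/2}$ for $z=u_k,v_k$ and every $k$, and $\|\xi_0\|_0\le1/h$;*

*(ii) every upstream site satisfies $z\ge u_1$, and at each cascade site the minimum of the upstream planes is attained by a plane with $|\nabla\ell-\nabla G(u_1)|\le\alpha_1^{1/2}$;*

*(iii) at $u_1$ this minimum is at most $G(u_1)-\alpha_1$.*

*Then*
$$g_0(0)-\hat g_n(0)\ge\tfrac12\eta h^2\alpha_Nt_N-M .$$
*Moreover, (i) has conditional probability at least $1-C/\alpha_1-Ch^2$.*

*Proof.* Here $C$ does not depend on $R$ or $\Lambda$. The last claim follows from Lemma 1(b), Markov's inequality and $\sum_k\alpha_k^{-1}\le2/\alpha_1$.

At station $k$, take as earlier sites the upstream sites and stations $1,\dots,k-1$. They all satisfy $z\ge u_k$. Let $A_k$ be the corresponding depth in Lemma 2. Let $\mathcal P_k$ consist of the upstream planes selected in (ii) and the planes of stations $1,\dots,k-1$. We prove by induction that
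$$A_k\ge\alpha_k,\qquad|\nabla\ell-\nabla G(u_k)|\le\eta A_k\quad\text{for }\ell\in\mathcal P_k. \tag{A.9}$$
For $k=1$ this follows from (ii) and (iii) when $R$ is large.

*Lemma 2 applies whenever (A.9) holds.* Its condition (ii) is immediate. Its condition (i) follows from (A.2), because $\alpha_k^{1/2}+C\le\eta\alpha_k$.

For its condition (iii), let $z$ belong to station $j>k$. Each ratio $\alpha_{i+1}/\alpha_i$ is at least $2$, so a sum of such ratios is at most their product. Each ratio is also at most $\alpha_{i+1}^{1/3}$. With (A.2), this gives
$$1+|z-u_k|\le C\min\{\alpha_j/\alpha_k,\ \alpha_j^{1/3}\},\qquad\|\tilde\ell_z-T_{u_k}\|_z\le C\alpha_j. \tag{A.10}$$
Since $A_k\ge\alpha_k$ and $\Lambda^{N-j}W\le w_j\alpha_j^2\le2\Lambda^{N-j}W$, station $j$ contributes at most
$$Cw_jA_k^2\alpha_j^2/\alpha_k^2\le C\Lambda^{k-j}w_kA_k^2 .$$
If $s=4$, the origin contributes at most
$$C(A_k^2h^{-2}+h^{-4})\le CA_k^2h^{-2}\alpha_N^2/\alpha_k^2\le Cw_kA_k^2/\Lambda .$$
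The total is below $\eta w_kA_k^2$ when $\Lambda$ is large.

*The induction step.* By Lemma 2 and (A.1), for $0\le D\le t_k$,
$$(G-\ell_{v_k})(u_k-De_1)\ge\eta A_kD-C_0A_k-MD^2/2. \tag{A.11}$$
We have $2R/\eta\le D_k\le2\alpha_k^{1/2}/\eta$. For large $R$ this implies $C_0\le\eta D_k/4$ and $MD_k\le\eta A_k/2$. Hence
$$A_{k+1}\ge\eta A_kD_k/2=A_k\alpha_{k+1}/\alpha_k\ge\max\{\alpha_{k+1},RA_k\}.$$
The slopes of the planes in $\mathcal P_{k+1}$ differ from $\nabla G(u_{k+1})$ by at most
$$C_0A_k+MD_k\le(C_0+1)A_k\le\eta A_{k+1},$$
again for large $R$. This proves (A.9) for all $k$.

Finally, use (A.11) with $k=N$ and $D=t_N\ge R$. It gives $G(0)-\hat G(0)\ge\eta\alpha_Nt_N/2-Mt_N^2/2$. Multiply by $h^2$ and use $ht_N\le1$. ∎

#### A.3.3 Proof of Theorem 2

**The evaluation points.** Let
$$J=\big\lfloor\min\{mh^s,\,1/\omega_n\}^{1/(3d+7)}\big\rfloor .$$
Then $J\to\infty$ and $J^{3d+7}h\le J^{3d+7}\omega_n\le1$. Take a cascade of type $s$ with
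$$N=2,\qquad\alpha_1=\frac1{4Jh},\qquad\alpha_2=\frac{J^2}h,\qquad t_1=\frac1{2Jh}.$$
For large $n$, (A.8) holds, $D_1=8J^3/\eta$ and $t_2\ge1/(4Jh)$. The total weight $m_0$ of the cascade satisfies
$$m_0\le CJ^6h^{2-s}\le Cmh^2J^{-3d-1}. \tag{A.12}$$
Divide the other $m-m_0$ points as evenly as possible among the grid sites $(Jh)^{-1}\{1,\dots,J-1\}^d$. Each grid site has weight of order $m/J^d$. Assumption 2 holds with the uniform limit.

**Conditions (i) and (ii) of Lemma 3.** Condition (i) has probability tending to one. By (A.4), so does the event
$$\|\ell_z-G\|_z+\|\xi_z\|_z\le J^d\quad\text{for all grid sites } z. \tag{A.13}$$
Here we used that $G$ is its own tangent plane. We work on both events. Condition (ii) then holds, because $CJ^d\le\alpha_1^{1/2}$.

**Condition (iii).** Consider the sites in $(Jh)^{-1}(\{1\}\times\{2,\dots,J-2\}^{d-1})$. Their windows are disjoint and their number tends to infinity. By Lemma 1(c), with probability tending to one some such site $z^\circ$ has $\partial_1\xi_{z^\circ}\ge2$.

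Put $\psi(z)=e_1\cdot(z-z^\circ)$. Apply the comparison rule to the planes of the grid sites, with $\ell_{z^\circ}$ replaced by $\ell_{z^\circ}+\psi$. Since $\psi\ge0$ on the grid and $\psi(z^\circ)=0$, the site $z^\circ$ takes the new plane and the other grid sites keep theirs. By (A.13), each cascade point costs at most $CJ^{2d}h^{-2}$. Optimality and (A.12) give
$$2\langle\ell_{z^\circ}-\tilde\ell_{z^\circ},\psi\rangle_{z^\circ}+\|\psi\|_{z^\circ}^2\ge-\frac{Cm_0J^{2d}h^{-2}}{w_{z^\circ}}\ge-\frac CJ .$$

The window at $z^\circ$ lies inside $\Omega$, so $V_{z^\circ}(\ell)=\ell(z^\circ)^2+\tau^2|\nabla\ell|^2$, where $\tau^2=\int t^2\phi(t)\,dt$. The left side above therefore equals
$$f(hz^\circ)\tau^2\{2\partial_1(\ell_{z^\circ}-\tilde\ell_{z^\circ})+1\}+O(\omega_nJ^d).$$
It follows that $\partial_1(\ell_{z^\circ}-G)\ge3/2-o(1)\ge1$.

For $k\ge2$, the plane $\ell_{z^\circ}$ lies above the fitted values at the two grid sites $z^\circ\pm e_k/(Jh)$. With (A.13), this gives $|\partial_k(\ell_{z^\circ}-G)|\le CJ^{d+1}h$. Consequently,
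$$(\ell_{z^\circ}-G)(u_1)\le CJ^{d+1}-\frac1{2Jh}\le-\alpha_1 .$$

Lemma 3 now shows that $g_0(0)-\hat g_n(0)\ge\eta J/8-M$ with probability tending to one. ∎

#### A.3.4 Proof of Theorem 3

Fix $\theta\in(0,1/4)$. We obtain the stated probability bound by moving $\lceil2\theta m\rceil$ points, with $c$ and $p$ independent of $\theta$. Letting $\theta=\theta_n\to0$ sufficiently slowly then proves the theorem.

**The bulk of the points.** This step is in the original units. Choose $\zeta\in(0,1/4)$ so that, for large $n$, at most $\theta m$ points lie outside $[2\zeta,1-2\zeta]^d$. Remove $\lceil2\theta m\rceil$ points, including all of those. Of the removed points, $m_0=o(m)$ are placed in the next step. Divide the others evenly among the *guard sites* $\varrho\mathbb Z^d\cap[\zeta,1-\zeta]^d$, where $\varrho\le\zeta/2$ is a constant chosen below. The guard sites and the unmoved points form the *bulk*.

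Each guard site has weight of order $m$. By (A.4), its fitted plane is within $O_p(h)$ of its tangent plane, uniformly on $S$.

Now consider an unmoved point $x$. Its plane lies below the plane of a nearby guard site at $x$, and above the fitted values at all guard sites. Interpolate within the cells of the guard grid. With probability tending to one, the fitted plane at $x$ minus the tangent plane at $x$ is at most $C\varrho^2$ at $x$, and at least $-C\varrho^2$ on the ball of radius $\varrho$ around $x$. This difference is affine, so its value at $x$ is $O(\varrho^2)$ and its slope is $O(\varrho)$. Thus, with probability tending to one,
$$\text{every bulk plane is within } C\varrho \text{ of its tangent plane on } S, \tag{A.14}$$
where $C$ depends only on $d$ and $M$.

By strict concavity and compactness, there is $\gamma>0$ with the following property. If $x\in[\zeta,1-\zeta]^d$, $x'\in S$ and $|x'|\le\zeta/2$, then the tangent plane at either point exceeds $g_0$ by at least $3\gamma$ at the other. Choose $\varrho$ so that $C\varrho\le\gamma$ in (A.14), and choose $r\in(0,\zeta/4]$ with $Mr^2\le\gamma$. Strict concavity and monotonicity imply that all partial derivatives of $g_0$ are positive at $re_1$.

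**The cascade.** Return to bandwidth units. Let $B\ge R^2$ be a large constant, independent of $\theta$. Put
$$\alpha_N=h^{-1}\log n,\qquad\alpha_k=\alpha_{k+1}^{2/3},$$
with $N$ chosen so that $B\le\alpha_1<B^{3/2}$. Then (A.8) holds and $N\le C\log\log n$.

Take a cascade of type $s$ with $t_1=r/h-3$. By (A.10), $t_1-t_N=O(\alpha_N^{1/3})$, so $ht_N\to r$. Add one upstream site $z^\circ=(r/h)e_1$ with weight $\lceil\Lambda^NW\log n\rceil$. Since $W=\Lambda h^{-s}\log^2n$, the total weight of $z^\circ$ and the cascade satisfies $m_0\le h^{-s}(\log n)^{c-1}$ for some constant $c$. Thus $m_0=o(m)$.

**The initial error.** Consider the event
$$|[\xi_{z^\circ}]_{z^\circ}-(-2B^{3/2},0)|\le1. \tag{A.15}$$
By Lemma 1(c), its conditional probability is at least $2p$ for some $p>0$ that does not depend on $\theta$. It is conditionally independent of condition (i) of Lemma 3, which has conditional probability at least $1/2$ for large $B$. So (A.14), (A.15) and condition (i) hold together with probability at least $p-o(1)$. We work on this event.

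Let $\ell$ be any plane with $\|\ell-\tilde\ell_{z^\circ}\|_{z^\circ}\le1$. In the original units, it is within $O(h)$ of the tangent plane at $re_1$ throughout $S$. By the choice of $\gamma$, $\varrho$ and $r$:

- $\ell$ has positive slopes;
- $\ell$ lies above the fitted values at all bulk sites;
- $\ell$ lies below every bulk plane at $z^\circ$ and at all cascade sites, including the origin.

Apply the comparison rule to the bulk planes and $\tilde\ell_{z^\circ}$. The bulk is unchanged, and every other site takes $\tilde\ell_{z^\circ}$. By (A.2) and (A.10), $\|\tilde\ell_{z^\circ}-\tilde\ell_z\|_z\le C_B\alpha_k$ at station $k$, where $C_B$ may depend on $B$. At the origin this norm is $O(h^{-2})$. Therefore
$$w_{z^\circ}\|\ell_{z^\circ}-\tilde\ell_{z^\circ}\|_{z^\circ}^2\le\sum_{z\text{ in the cascade}}w_z\|\tilde\ell_{z^\circ}-\tilde\ell_z\|_z^2\le C_B\Lambda^NW .$$
It follows that $\|\ell_{z^\circ}-\tilde\ell_{z^\circ}\|_{z^\circ}\le1$ for large $n$.

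Hence $\ell_{z^\circ}$ is the lowest upstream plane at every cascade site. Moreover, $[\ell_{z^\circ}-T_{z^\circ}]_{z^\circ}$ is within a constant of $(-2B^{3/2},0)$, and this constant does not depend on $B$ or $\theta$. Since $|u_1-z^\circ|=3$, conditions (ii) and (iii) of Lemma 3 hold when $B$ is large. We conclude that, for large $n$,
$$g_0(0)-\hat g_n(0)\ge\tfrac14\eta r\log n-M\ge\sqrt{\log n}.\qquad∎$$

#### A.3.5 Distinct evaluation points

For fixed $n$ and data in $\mathcal D_n$, the solution of (A.3) is continuous in $(z_1,\dots,z_m)$. Indeed, the objective is continuous in the points and uniformly strongly convex in the planes, and limits of feasible planes are feasible. Conversely, add to the fitted planes a small multiple of the tangent planes of a strictly concave increasing function. All constraints between different sites become strict, and coincident points still share a plane. These planes therefore stay feasible when the points move slightly. Thus every limit of minimizers is the minimizer of the limiting problem.

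For each $n$, a sufficiently small non-random displacement of the repeated points consequently changes $\hat g_n(0)$ by at most $1/n$, outside an event of probability $o(1)$. The conclusions of Theorems 2 and 3 are unaffected.

### A.4 Proof of results in Section 4

#### A.4.1 Two lemmas for trimmed points

Suppose that Assumptions 1 and 3 hold, and work on the event of Lemma 1(d). Write $T_i=T_{z_i}$, $f_i=f(x_i)$ and $\rho=\delta/h\ge1$. In this subsection and the next, $a_i$ and $b_i$ denote errors:
$$(a_i,b_i)=[\ell_i-T_i]_{z_i},\qquad r_i=(a_i,\tau b_i),\qquad \tau^2=\int t^2\phi(t)\,dt .$$
Primes mark the same quantities for a competitor $(\ell_i')$.

**Lemma 4.** *If $(\ell_i')$ is feasible and $\ell_i'=\ell_i$ for $i\notin\mathcal A$, then*
$$\sum_{i\in\mathcal A}f_i(|r_i|^2-|r_i'|^2)\le C\sum_{i\in\mathcal A}f_i(\lambda+h^2|r_i'|^2).$$

*Proof.* Trimming gives $V_{z_i}(\ell)=\ell(z_i)^2+\tau^2|\nabla\ell|^2$. The first-order condition for (A.3) and Lemma 1, with $\omega_n=O(h)$, yield
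$$0\ge\sum_{i\in\mathcal A}\langle\ell_i-\tilde\ell_{z_i},\ell_i-\ell_i'\rangle_{z_i}\ge\sum_{i\in\mathcal A}f_i\big\{r_i\cdot(r_i-r_i')-C(\sqrt\lambda+h|r_i|)|r_i-r_i'|\big\}.$$
Now use $2r_i\cdot(r_i-r_i')=|r_i|^2-|r_i'|^2+|r_i-r_i'|^2$ and $|r_i|\le|r_i'|+|r_i-r_i'|$. Young's inequality absorbs the terms in $|r_i-r_i'|$. ∎

**Lemma 5.** *Let $\chi_1,\dots,\chi_m\ge0$ and $\Theta>0$. If*
$$\sum_{i:\chi_i>t}f_i(\chi_i-t)\le\Theta\sum_{i:\chi_i>t}f_i\qquad\text{for all } t\ge0,$$
*then $\max_i\chi_i\le C\lambda\Theta$.*

*Proof.* The function $F(t)=\sum_{i:\chi_i>t}f_i$ satisfies $F(t+2\Theta)\le F(t)/2$ and $F(0)\le Cm$. Its non-zero values are at least $\min_Sf$. ∎

#### A.4.2 Proof of Theorem 4

**Step 1: errors above the truth.** For $L\ge0$, apply the comparison rule to the fitted planes together with all the planes $T_j+L$. Points with $a_i>L$ take $T_i+L$, and the others keep their planes. Lemma 4 gives the hypothesis of Lemma 5 with
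$$\chi_i=\max(a_i,0)^2,\qquad t=L^2,\qquad\Theta=C(\lambda+h^2\max_i\chi_i).$$
Since $\lambda h^2\to0$, we obtain $\max_ia_i\le H$, where $H=C\lambda\ge\lambda$.

Put
$$E=\max\Big\{8H,\ \sup_\Omega(G-\hat G)\Big\},\qquad\beta=\max_i|b_i| .$$
We claim that there is a constant $C_1$ such that, for $z\in\Omega$,
$$\ell_j(z)\le G(z)+H\quad\Longrightarrow\quad|\nabla\ell_j-\nabla G(z)|\le|b_j|+C_1\sqrt E. \tag{A.16}$$
Let $\bar z=(z+z_j)/2$ and $F=T_{\bar z}-G\ge0$. As $G(\bar z)\le\ell_j(\bar z)+E$,
$$F(z)+F(z_j)=2G(\bar z)-G(z)-G(z_j)\le2E+2H\le3E .$$
Also $|\nabla F|^2\le2M'F$ on $\Omega$ for a large constant $M'$. To see this, move by $-\nabla F/M'$ and use $F\ge0$ at the new point. In the original units this move stays in a fixed neighborhood of $S$ on which the Hessian is bounded by $M'$. Hence $|\nabla G(z)-\nabla G(z_j)|\le C_1\sqrt E$, which proves (A.16). Write $\bar\beta=\beta+C_1\sqrt E$.

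**Step 2: slopes.** For $0\le L<\beta$, apply the comparison rule to the fitted planes with $|b_j|\le L$ together with all the planes $T_j+H$. Only points with $|b_i|>L$ change their planes. Each of them takes either $T_i+H$ or a retained plane to which (A.16) applies. Thus
$$-E\le a_i\le a_i'\le H,\qquad|b_i'|\le L+C_1\sqrt E .$$
In particular, $a_i'^2\le a_i^2+H^2$. Lemma 4 gives the hypothesis of Lemma 5 with $\chi_i=|b_i|^2$ and
$$\Theta=C\big(\beta\sqrt E+E+\lambda^2+h^2E^2+h^2\beta^2\big).$$
Using $\lambda\le E$ and $\lambda h^2\to0$, we solve $\beta^2\le C\lambda\Theta$ to get
$$\bar\beta\le C\lambda(\sqrt E+hE). \tag{A.17}$$

**Step 3: errors below the truth.** We show that
$$E\le C\lambda\rho(\bar\beta+\rho+\lambda). \tag{A.18}$$
Put
$$\Gamma=\rho(2\bar\beta+M\rho),\qquad\Delta=\frac{E}{8\lceil\log_2(2m)\rceil}.$$
If $E=8H$ or $\Delta\le4\Gamma$, then (A.18) holds. Assume otherwise, and take $z^*\in\Omega$ with $G(z^*)-\hat G(z^*)=E$.

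Let $c_j=\ell_j(z^*)-\hat G(z^*)\ge0$ and $\mathcal A_t=\{j:c_j\le t\}$. The set $\mathcal A_0$ is non-empty and every $\mathcal A_t$ has at most $m$ elements. So some $t\in\{\Delta,2\Delta,\dots,E/8\}$ satisfies $|\mathcal A_t|\le2|\mathcal A_{t-\Delta}|$.

Apply the comparison rule to all the planes $\ell_j+\max(t-c_j,0)$ and $T_j+H$. Only points in $\mathcal A_t$ change their planes. As in Step 2, every $i$ satisfies
$$a_i\le a_i'\le\min\{a_i+t,H\},\qquad|b_i'|\le\bar\beta,\qquad a_i^2-a_i'^2\ge-H^2. \tag{A.19}$$

We next find many points at which the fit improves substantially. Let $j\in\mathcal A_{t-\Delta}$ and $\bar z=(z_j+z^*)/2$. Every plane in the new family is at least $\ell_j$ at $z_j$ and at least $\ell_j+\Delta$ at $z^*$. It is therefore at least $\ell_j+\Delta/2$ at $\bar z$. By concavity of $G$,
$$\ell_j(\bar z)-G(\bar z)\le(H+t-E)/2\le-3E/8,$$
so (A.16) gives $|\nabla\ell_j-\nabla G(\bar z)|\le\bar\beta$.

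Say that $i$ is *paired* with $j$ if $|z_i-\bar z|\le\rho$. For such $i$ we have $|\nabla\ell_i'-\nabla\ell_j|\le2\bar\beta+M\rho$, and so
$$a_i'-a_i\ge\ell_i'(z_i)-\ell_j(z_i)\ge\Delta/2-\Gamma\ge\Delta/4,$$
$$a_i\le\ell_j(z_i)-G(z_i)\le-3E/8+\Gamma\le-E/4 .$$
Thus $i\in\mathcal A_t$, $a_i'\le0$ and $a_i^2-a_i'^2\ge\Delta E/16$.

Let $m_*$ be the smallest number of evaluation points in a ball of radius $\rho$ centered in $\Omega$. Each $j\in\mathcal A_{t-\Delta}$ is paired with at least $m_*$ indices $i$. Each $i$ is paired with at most $C\kappa m_*$ indices $j$, because these satisfy $|z_j-(2z_i-z^*)|\le2\rho$. So at least $|\mathcal A_t|/C$ indices $i$ are paired.

Lemma 4 with $\mathcal A=\mathcal A_t$, together with (A.19), now gives
$$\Delta E\le C(H^2+\bar\beta^2+h^2E^2).$$
As $\Delta\ge E/(C\lambda)$ and $\lambda h^2\to0$, we get $E^2\le C\lambda(\lambda^2+\bar\beta^2)$. This implies (A.18).

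**Step 4: conclusion.** Substituting (A.17) into (A.18) gives
$$E\le C\lambda^2\rho\sqrt E+C\lambda^2\delta E+C\lambda^2\rho^2 .$$
Since $\lambda^2\delta\to0$, it follows that $E\le C\lambda^4\rho^2$. Then (A.17) gives $\bar\beta\le C\lambda^3\rho$.

Every $z\in\Omega$ is within $\rho$ of some $z_i$, so
$$\hat G(z)-G(z)\le\ell_i(z)-G(z)\le H+\beta\rho+M\rho^2/2 .$$
Hence $\sup_\Omega|\hat G-G|\le C\lambda^4\rho^2$. Multiplying values by $h^2$ and slopes by $h$ completes the proof. ∎

#### A.4.3 Proof of Proposition 1

Use the points of Appendix A.3.3 with $s=4$. Here $\omega_n\asymp h$ and $mh^4\asymp h^{-d}$, so $J$ is of the order of a positive power of $n$. Let $\delta=2\sqrt d/J$. Then $\delta\ge h$ and $\delta\lambda^2\to0$. In the original units, a ball of radius $\delta$ centered in $S$ contains between one and $C$ grid sites, each with weight of order $m/J^d$. By (A.12), the cascade has weight $o(m/J^d)$. Thus Assumption 3(ii) holds, and the divergence is that of Theorem 2. ∎
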